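\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\medskip\noindent}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Nearly best strategies to measure a quantum state in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An invertible state $\tau$ of a $d$-level system is to be determined
from measurements on single copies. For $d=2$, Embacher and Narnhofer
found the strategies that minimize the uncertainty volume and the mean
square distance. We solve both problems for every $d$ and every $\tau$,
up to a factor in the number of copies that tends to $1$ as
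$d\to\infty$, uniformly in $\tau$. The solution is given by $d$ scalar
equations for the eigenvalues. Explicit generalized measurements reach
it within a factor $1+O(1/d)$. Explicit ideal (von Neumann)
measurements without ancilla reach it within $1+O(1/d)$ for the volume
and within $1+O(1/\sqrt d)$ for the distance.
\bigskip

We also show that, for $d\ge3$, the strategy based on unbiased
observables is best only at the tracial state.
\bigskip

\noindent{\it PACS numbers}: 03.65.Ta, 03.65.Wj.
\end{abstract}

\section{Introduction}

Suppose that many copies of a $d$-level system are prepared in the same
state $\tau$ and are measured one at a time. The remaining uncertainty
about $\tau$ is then described by an ellipsoid, whose shape depends on
the state and on the measurements. Which measurements make this
ellipsoid smallest, and how small can it be?
\bigskip

Wootters and Fields \cite{WF} averaged over the unknown state and were
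led to mutually unbiased observables. Embacher and Narnhofer \cite{EN}
kept the dependence on $\tau$. They considered ideal (von Neumann)
measurements and two measures of uncertainty, the volume of the
ellipsoid and the mean square Hilbert--Schmidt distance, and they found
all best strategies for $d=2$. In higher dimensions they compared two
particular constructions. They showed that unbiased observables can be
beaten for the volume in even dimensions $d\ge4$, and asked whether
this can also happen for the distance.
\bigskip

For generalized measurements (POVMs), Gill and Massar \cite{GM} proved a
bound that holds in every dimension. It is attained for qubits
\cite{Hayashi,GM,Suzuki}, for pure state models \cite{GM,Li} and at the
tracial state (see \cite{ZH,Das}), but not in general \cite{ZH}.
Yamagata \cite{Yamagata} recently extended the qubit solution to
spin-factor models, which do not include the full state space for
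$d\ge3$.
\bigskip

For an arbitrary spectrum, the best guarantee known to us is due to Zhu
\cite{ZhuThesis}, who showed that the Gill--Massar bound on the mean
square error can be reached within a factor of about two. Zhou and Chen
\cite{ZC} proved constant-factor guarantees for randomized measurements
on well-conditioned states. The exact optimum of a weighted mean square
error is the value of a conic program over a separable cone, as shown
by Hayashi and Ouyang \cite{HO}, and it can be approached numerically
by a hierarchy of semidefinite programs \cite{YI}.
\bigskip

Here we replace the constant factors by factors that tend to $1$. For
each of the two measures we derive a limit that no single-copy strategy
can pass, and we construct strategies that approach it as $d$ grows
(Theorems \ref{thm:vol} and \ref{thm:dist}). The error bounds are
explicit and hold for all invertible states, however small or widely
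spread the eigenvalues are. The Gill--Massar bound could not play this
role: for the volume it can be off by a constant factor in arbitrarily
large dimension.
\bigskip

The limits are already approached by ideal measurements on the system
alone. Thus generalized measurements have asymptotically no advantage
in either problem. Our observables are obtained by sorting the
eigenvectors of $\tau$ in a random order, cutting the list into random
intervals, and taking a Fourier basis in each interval. The
construction and analysis of these random partitions is the main new
step.
\bigskip

In the last section we compare the results with unbiased observables
and with the Gill--Massar bound, and we say what remains open. Each
lemma and theorem is stated at the end of the argument that proves it.

\section{Reduction to a $d\times d$ matrix}

Throughout, $d\ge2$ and $\tau$ is invertible, with orthonormal
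eigenvectors $e_i$ and eigenvalues $t_i>0$. We write
$t=(t_1,\dots,t_d)^T$, $T=\diag(t)$ and $\one=(1,\dots,1)^T$. Sums and
products over $i,j$ or over $i\ne j$ run over ordered pairs.
\bigskip

A {\it strategy} is a finite family of non-zero positive operators $E_a$
that sum to the identity. It is {\it ideal} if it has the form
$\{f_\beta P_{\beta b}\}$, where the $P_{\beta b}$ are the spectral
projections of an observable $B_\beta$ on $\mathbb C^d$ and $f_\beta$ is
the fraction of copies on which $B_\beta$ is measured. The Fisher
information per copy is the operator $M$ defined by
\begin{equation}
(\xi|M|\xi)=\sum_a\frac{(\Tr\xi E_a)^2}{\Tr\tau E_a}
\label{M}
\end{equation}
on the real space of traceless hermitean $\xi$, with
$(\xi|\eta)=\Tr\xi\eta$. (The operator $\mathcal M$ of \cite{EN} is
$nM/2$, where $n$ is the number of copies.) The uncertainty volume is
proportional to $\det(nM)^{-1/2}$, and the mean square distance is
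$\Tr(M^{-1})/n$. It is convenient to work with
\begin{equation}
\Delta=d\,\det M,\qquad L=\Tr(M^{-1})+\Tr(\tau^2),
\label{measures}
\end{equation}
where $L=\infty$ if $M$ is singular. We want $\Delta$ large or $L$
small.
\bigskip

If each measurement is chosen in the light of earlier outcomes, the
chain rule for Fisher information shows that the total information is
$n$ times that of a mixture of the measurements used. Bounds for all
strategies therefore also cover adaptive schemes.
\bigskip

We use two simplifications from \cite{EN}. First, splitting the $E_a$
into operators of rank one can only increase $M$, because
$(x+y)^2/(u+v)\le x^2/u+y^2/v$. So let
$E_a=|\psi_a\rangle\langle\psi_a|$, with components $\psi_{ai}$ in the
basis $e_i$. Second, let $U=\diag(\omega_1,\dots,\omega_d)$ run through
the $3^d$ matrices with $\omega_i^3=1$, and pass to the strategy
$\{3^{-d}UE_aU^\dagger\}$. Since $U$ commutes with $\tau$, this replaces
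$M$ by an average of orthogonally equivalent operators. As $\ln\det M$
is concave and $\Tr(M^{-1})$ is convex, neither measure gets worse. Both
steps take ideal strategies to ideal strategies. We call the outcome a
{\it reduced} strategy and assign to it the matrices
\begin{equation}
G_{ij}=\sum_a\frac{|\psi_{ai}|^2|\psi_{aj}|^2}{\langle\psi_a|\tau|\psi_a\rangle},
\qquad W_{ij}=t_it_jG_{ij}.
\label{W}
\end{equation}
They are positive semidefinite, they satisfy $Gt=\one$ and $W\one=t$,
and they combine linearly when strategies are mixed. Measuring in the
eigenbasis gives $W=T$.
\bigskip

The functions $\bar\omega_i\omega_j$ with $i\ne j$ are orthonormal and
have mean zero under the average over $U$. For a reduced strategy,
(\ref{M}) therefore becomes
\begin{equation}
(\xi|M|\xi)=\sum_{i,j}G_{ij}\xi_{ii}\xi_{jj}+\sum_{i\ne j}G_{ij}|\xi_{ij}|^2 .
\label{blocks}
\end{equation}
So $M$ has the eigenvalue $G_{ij}$ twice for each $i<j$, and its
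remaining block is the compression $G_0$ of $G$ to $\one^\perp$. Since
$Gt=\one$, the kernel of $G$ lies in $\one^\perp$, and $G_0$ is singular
exactly when $G$ is. Otherwise $G^{-1}\one=t$, and block inversion gives
$\det G_0=d^{-1}\det G$ and $G_0^{-1}=G^{-1}-tt^T$ on $\one^\perp$
(compare \cite{Zhu14}).
\bigskip

Conversely, suppose that $W\one=t$ and that $W$ is {\it completely
positive}, i.e.\ $W=\sum_ap_ap_a^T$ with entrywise non-negative vectors
$p_a\neq0$. Put $\psi_{ai}=\sqrt{(\one\cdot p_a)\,p_{ai}/t_i}$. The
operators $3^{-d}U|\psi_a\rangle\langle\psi_a|U^\dagger$ then sum to the
identity, and (\ref{W}) returns $W$. The cone of completely positive
matrices is closed, so integrals may be used in place of sums. The same
link between phase averages and complete positivity is known from the
theory of diagonal symmetric states \cite{Tura}. We have shown:

\begin{lemma}\label{lem:red}
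Every strategy can be replaced by a reduced one that is at least as
good for both measures, and is ideal if the original one is. For a
reduced strategy, $M$ is invertible exactly when $W$ is invertible and
has positive entries, and then
\begin{equation}
\Delta=\frac{\det W\,\prod_{i\ne j}W_{ij}}{\prod_{i,j}t_it_j},\qquad
L=\sum_it_i^2(W^{-1})_{ii}+\sum_{i\ne j}\frac{t_it_j}{W_{ij}} .
\label{DL}
\end{equation}
Every completely positive $W$ with $W\one=t$ belongs to a reduced
strategy, which need not be ideal.
\end{lemma}

\section{Limits on the measures of knowledge}

Call a matrix $X$ {\it admissible} if it is symmetric, has positive
entries and satisfies $X\one=t$. For any matrix with positive entries
put
\begin{equation}
\Phi(X)=\sum_{i,j}\ln\frac{X_{ij}}{t_it_j},\qquad
\Psi(X)=\sum_{i,j}\frac{t_it_j}{X_{ij}} .
\end{equation}
For a reduced strategy with invertible $M$, the matrix $W$ is
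admissible. Hadamard's inequality and $(W^{-1})_{ii}\ge1/W_{ii}$ give
\begin{equation}
\ln\Delta\le\Phi(W),\qquad L\ge\Psi(W).
\label{relax}
\end{equation}
We optimize $\Phi$ and $\Psi$ over all admissible matrices by Lagrange
duality, as is usual in the design of experiments \cite{KW}, with one
multiplier for each row sum.
\bigskip

To solve for the multipliers we shall repeatedly use the following
fact.
\begin{quote}
(S) Let $F:[0,\infty)^d\to[0,\infty)^d$ be continuous and homogeneous of
degree one, with $F_i(a)=0$ exactly when $a_i=0$. Then $F(a)=t$ has a
solution with all $a_i>0$.
\end{quote}
Indeed, $F/\sum_iF_i$ maps the probability simplex and each of its faces
into itself. On the boundary it is homotopic to the identity along
straight lines, so it has degree one and is onto. A preimage of $t$ lies
in the interior, and a multiple of it solves the equation.

\head{a.) Volume:}
For $\lambda\in(0,\infty)^d$ let
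\begin{equation}
C_{ij}(\lambda)=\frac1{\lambda_i+\lambda_j}.
\end{equation}
If $X$ is admissible and $\theta_{ij}=X_{ij}/C_{ij}$, then
$\sum_{i,j}\theta_{ij}=2\lambda\cdot t$. Hence
\begin{equation}
\Phi(X)=\Phi(C)+2\lambda\cdot t-d^2-\sum_{i,j}(\theta_{ij}-1-\ln\theta_{ij}),
\label{idvol}
\end{equation}
and each term of the last sum is non-negative and vanishes only at
$\theta_{ij}=1$. By (S), with $a_i=1/\lambda_i$, there is a $\lambda^*$
for which $C^*=C(\lambda^*)$ is admissible. Then $2\lambda^*\cdot t=d^2$,
and (\ref{idvol}) shows that $C^*$ is the unique maximizer of $\Phi$.
Its diagonal determines $\lambda^*$. Put $\Delta_*=\exp\Phi(C^*)$.
Applying (\ref{idvol}) to $X=C^*$ gives, for {\it every} $\lambda$,
\begin{equation}
\ln\Delta_*\le\Phi(C(\lambda))+2\lambda\cdot t-d^2 .
\label{dualvol}
\end{equation}

\head{b.) Distance:}
For $\mu\in(0,\infty)^d$ let
\begin{equation}
K_{ij}(\mu)=\sqrt{\frac{t_it_j}{\mu_i+\mu_j}},\qquad
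\kappa_{ij}=\frac{t_it_j}{K_{ij}}=(\mu_i+\mu_j)K_{ij}.
\end{equation}
If $X$ is admissible and $\theta_{ij}=X_{ij}/K_{ij}$, then
$\sum_{i,j}\kappa_{ij}\theta_{ij}=2\mu\cdot t$. From
$1/\theta=2-\theta+(\theta-1)^2/\theta$ we get
\begin{equation}
\Psi(X)=2\Psi(K)-2\mu\cdot t+\sum_{i,j}\kappa_{ij}\frac{(\theta_{ij}-1)^2}{\theta_{ij}} .
\label{iddist}
\end{equation}
By (S), with $a_i=\mu_i^{-1/2}$, there is a $\mu^*$ for which
$K^*=K(\mu^*)$ is admissible. As before, $K^*$ is the unique minimizer
of $\Psi$, and $\mu^*$ is unique. Put $L_*=\Psi(K^*)=2\mu^*\cdot t$. For
{\it every} $\mu$,
\begin{equation}
L_*\ge2\Psi(K(\mu))-2\mu\cdot t .
\label{dualdist}
\end{equation}
Let $R=\sum_i\sqrt{t_i}$ and choose $\mu_i=R^2/(2t_i)$. Then
$2\mu\cdot t=dR^2$ and
$\Psi(K)=R\sum_{i,j}\sqrt{(t_i+t_j)/2}\ge dR^2$. Together with
(\ref{relax}) and Lemma \ref{lem:red}, this proves:

\begin{lemma}\label{lem:lim}
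Every strategy satisfies $\Delta\le\Delta_*$ and $L\ge L_*$. Moreover,
$L_*\ge dR^2$.
\end{lemma}

\section{A family of ideal strategies}

The matrices $C$ and $K$ are completely positive, so generalized
measurements can produce them. An ideal measurement is more
constrained, because its vectors must form an orthonormal basis. We now
construct ideal strategies whose matrices are close enough to $C$ and
$K$. The phase average is understood throughout, and we set $0/0=0$.

\head{Block bases}
Take a partition of $\{1,\dots,d\}$. For each block $B$ choose the
discrete Fourier basis of the span of $\{e_i:i\in B\}$. Its $|B|$
vectors have $|\psi_i|^2=1/|B|$ for $i\in B$. All these vectors together
form an orthonormal basis. With $t(B)=\sum_{i\in B}t_i$, (\ref{W}) gives
\begin{equation}
G_{ij}=\begin{cases}1/t(B)&\text{if $i$ and $j$ lie in the same block $B$,}\\
0&\text{if they lie in different blocks.}\end{cases}
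\label{block}
\end{equation}
Every probability distribution on the finite set of partitions thus
defines an ideal strategy.

\head{Cutting an ordered list into intervals}
Given numbers $S_1,\dots,S_d>0$, put
\begin{equation}
f_i(s)=\frac{t_i}{S_i}\,1_{\{s<S_i\}},\qquad f=\sum_if_i,\qquad
W^S_{ij}=\int_0^\infty\frac{f_i(s)f_j(s)}{f(s)}\,ds .
\label{WS}
\end{equation}
The row sums of $W^S$ are $\int f_i=t_i$. We claim that $W^S$ comes from
a random partition. Relabel the indices so that $S_1\ge\dots\ge S_d$. For
$i\le j$,
\[
\frac{W^S_{ij}}{t_it_j}=x_iy_j,\qquad\text{where}\quad
x_i=\frac1{S_i},\quad y_j=\frac1{S_j}\int_0^{S_j}\frac{ds}{f(s)} .
\]
The sequence $x_i$ is non-decreasing. The sequence $y_j$ is
non-increasing, because $y_j$ is the mean of the non-decreasing function
$1/f$ over $(0,S_j)$. With $x_0=y_{d+1}=0$, the numbers
\begin{equation}
\pi_{kl}=(x_k-x_{k-1})(y_l-y_{l+1})\,t([k,l]),\qquad 1\le k\le l\le d,
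\label{pi}
\end{equation}
are therefore non-negative, and by telescoping
\begin{equation}
\frac{W^S_{ij}}{t_it_j}=\sum_{[k,l]\ni i,j}\frac{\pi_{kl}}{t([k,l])} .
\label{tele}
\end{equation}
Multiplying by $t_j$ and summing over $j$ gives
$\sum_{[k,l]\ni i}\pi_{kl}=1$ for every $i$. In particular
$\sum_l\pi_{1l}=1$, and the difference of two consecutive equations is
\begin{equation}
\sum_{k\le i}\pi_{ki}=\sum_{l\ge i+1}\pi_{i+1,l}\qquad(1\le i<d).
\label{flow}
\end{equation}

Now build a partition from left to right. The first block starts at $1$.
A block that starts at $k$ ends at $l$ with probability
$\pi_{kl}/\sum_{l'}\pi_{kl'}$, and the next block starts at $l+1$. By
(\ref{flow}) and induction on $k$, a block starts at $k$ with
probability $\sum_l\pi_{kl}$. Hence $[k,l]$ is a block with probability
$\pi_{kl}$. Comparing (\ref{block}) with (\ref{tele}), we obtain:

\begin{lemma}\label{lem:cut}
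For all $S_1,\dots,S_d>0$, the matrix $W^S$ belongs to an ideal
strategy.
\end{lemma}

\head{Choosing the order at random}
Let $w_i>0$, and let $Z_i$ be positive random variables of finite mean.
Put
\begin{equation}
p_i(z)=w_i\,\Prob(Z_i>z),\qquad
X_{ij}=\int_0^\infty p_ip_j\,dz=w_iw_j\,\E\min(Z_i,Z_j'),
\label{X}
\end{equation}
where a prime denotes an independent copy. Suppose that $X\one=t$. We
shall approximate $X$ by an average of matrices $W^S$. Behind the
construction is Khinchine's representation of a decreasing density as a
mixture of uniform densities \cite{Feller}.
\bigskip

Let $\sigma=\sum_ip_i$ and $s(z)=\int_0^z\sigma$. The function $s$ is
concave and non-decreasing, with $s(0)=0$. The row sum condition says
that
\begin{equation}
t_i=\int_0^\infty p_i\sigma\,dz=w_i\,\E\,s(Z_i).
\label{rows}
\end{equation}
We may therefore draw independent variables $\hat Z_i$ with the laws
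\begin{equation}
\Prob(\hat Z_i\in dz)=\frac{w_i}{t_i}\,s(z)\,\Prob(Z_i\in dz),
\label{marks}
\end{equation}
and apply Lemma \ref{lem:cut} with $S_i=s(\hat Z_i)$. The result is
again a random partition. Substituting $s=s(z)$ in (\ref{WS}), on the
interval where $\sigma>0$, we find its matrix to be
\begin{equation}
W_{ij}=\int_0^\infty\E\Big[\frac{\hat p_i\hat p_j}{\hat\sigma}\Big]\,\sigma\,dz,
\qquad
\hat p_i(z)=\frac{t_i\,1_{\{z<\hat Z_i\}}}{s(\hat Z_i)},\quad
\hat\sigma=\sum_i\hat p_i .
\label{Wrand}
\end{equation}
By (\ref{marks}), $\E\hat p_i=p_i$. So $W$ differs from $X$ only through
the fluctuations of the $\hat p_i$.
\bigskip

If $Z_i$ is constant, then $\hat p_i$ does not fluctuate. Otherwise we
require $Z=Z_i$ to satisfy
\begin{equation}
\E\big[Z\,1_{\{Z>z\}}\big]\;\E\big[Z^{-1}1_{\{Z>z\}}\big]\le2\,\Prob(Z>z)^2
\qquad\text{for all }z>0,
\label{reg}
\end{equation}
a condition that is invariant under rescaling of $Z$. Write
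$P=\Prob(Z>z)$. By (\ref{rows}) and (\ref{marks}),
\[
\E\,\hat p_i(z)^2=w_i^2\;\E\Big[\frac{s(Z')}{s(Z)}\,1_{\{Z>z\}}\Big].
\]
On the event $Z'\le z<Z$ the ratio is at most $1$, so this event
contributes at most $P(1-P)$ to the last expectation. On the event
$Z,Z'>z$ we may replace the ratio $u=s(Z')/s(Z)$ by $(u+u^{-1})/2$, by
symmetry. Concavity of $s$ places $u$ between $1$ and $Z'/Z$. This event
therefore contributes at most the left side of (\ref{reg}), which is at
most $2P^2$. Hence $\E\hat p_i^2\le w_i^2(P+P^2)$, that is,
\begin{equation}
\Var\hat p_i\le w_i\,p_i .
\end{equation}

Let $b>0$ be such that $w_i\le b$ whenever $Z_i$ is not constant. For
$i\ne j$, independence gives $\E[\hat p_i\hat p_j]=p_ip_j$ and
\[
\E[\hat p_i\hat p_j\hat\sigma]
=p_ip_j\sigma+p_j\Var\hat p_i+p_i\Var\hat p_j\le p_ip_j(\sigma+2b).
\]
By the Cauchy--Schwarz inequality,
$\E[\hat p_i\hat p_j/\hat\sigma]\ge p_ip_j/(\sigma+2b)$. We insert this
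in (\ref{Wrand}) and apply Cauchy--Schwarz once more, now in $z$:
\[
W_{ij}\ge\int\frac{p_ip_j}{1+2b/\sigma}\,dz\ge\frac{X_{ij}^2}{X_{ij}+2bY_{ij}},
\qquad Y_{ij}=\int\frac{p_ip_j}{\sigma}\,dz .
\]
The row sums of $Y$ are $\int p_i=w_i\E Z_i$. Our result is:

\begin{lemma}\label{lem:rand}
Let $X$ be given by (\ref{X}), with $X\one=t$, and let $b>0$. Suppose
that for each $i$ either $Z_i$ is constant, or $w_i\le b$ and $Z_i$
satisfies (\ref{reg}). Then there is an ideal strategy with
\begin{equation}
\frac{X_{ij}}{W_{ij}}\le1+2b\,\frac{Y_{ij}}{X_{ij}}\qquad(i\ne j),
\label{key}
\end{equation}
where $Y$ is symmetric, has non-negative entries, and satisfies
$\sum_jY_{ij}=w_i\,\E Z_i$.
\end{lemma}

Only the row sums of $Y$ will be needed. In both problems the errors are
weighted by a sum of two multipliers, $\lambda_i+\lambda_j$ or
$\mu_i+\mu_j$, and this is what makes the estimates uniform in $\tau$.

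\section{Nearly best strategies for arbitrary $d$}

\head{a.) Maximizing $\det M$:}
We treat generalized measurements first. By (S), choose $\lambda$ such
that
\[
W=C(\lambda)+\diag(C_{11},\dots,C_{dd})
\]
has row sums $t$. Since
$C_{ij}=\int_0^\infty e^{-\lambda_iz}e^{-\lambda_jz}dz$, this matrix is
completely positive, so it belongs to a strategy. We have
$\det W\ge\prod_iC_{ii}$, and (\ref{DL}) gives $\ln\Delta\ge\Phi(C)$.
Furthermore
$2\lambda\cdot t=\sum_{i,j}(\lambda_i+\lambda_j)W_{ij}=d^2+d$. By
(\ref{dualvol}),
\begin{equation}
\ln\Delta\ge\ln\Delta_*-d .
\end{equation}

For ideal measurements take $\lambda=\lambda^*$, $w_i=b=1$ and
$Z_i=1/(\lambda_i\Gamma)$, where $\Gamma$ has the density $ue^{-u}$ on
$(0,\infty)$. Then $\E Z_i=1/\lambda_i$, and
\[
X_{ij}=\int_0^\infty\!\!\int_0^\infty
\min\Big(\frac v{\lambda_i},\frac u{\lambda_j}\Big)e^{-u-v}\,du\,dv
=\frac1{\lambda_i+\lambda_j}=C^*_{ij}.
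\]
To verify (\ref{reg}) for $Z=1/\Gamma$, put $y=1/z$ and
\[
Q_k=\int_0^y\frac{u^{k-1}e^{-u}}{(k-1)!}\,du=e^{-y}\sum_{m\ge k}\frac{y^m}{m!}.
\]
The condition reads $Q_1Q_3\le Q_2^2$. It holds because
\[
\frac{Q_{k+1}}{Q_k}=1-\Big(\sum_{m\ge0}\frac{k!\,y^m}{(k+m)!}\Big)^{-1}
\]
decreases with $k$. So Lemma \ref{lem:rand} provides an ideal strategy
with
\begin{equation}
\sum_{i\ne j}\ln\frac{C^*_{ij}}{W_{ij}}
\le2\sum_{i,j}(\lambda_i+\lambda_j)Y_{ij}=4\sum_i\lambda_i\,\E Z_i=4d .
\label{4d}
\end{equation}

To control the determinant, we measure a fraction $1/d$ of the copies in
the eigenbasis instead. The new matrix $W'=(1-1/d)W+T/d$ has
$\det W'\ge\prod_i(t_i/d)$. By (\ref{DL}) and (\ref{4d}),
\[
\ln\frac{\Delta}{\Delta_*}\ge-4d+d(d-1)\ln\Big(1-\frac1d\Big)
+\sum_i\ln\frac{2\lambda_it_i}d .
\]
The second term is at least $-d$. If the indices are ordered so that
$\lambda_1\le\dots\le\lambda_d$, then
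$2\lambda_it_i=\sum_j2\lambda_i/(\lambda_i+\lambda_j)\ge i$. The third
term is therefore at least $\ln(d!/d^d)\ge-d$. With Lemma \ref{lem:lim},
we have proved:

\begin{theorem}\label{thm:vol}
Let $d\ge2$, and let $\tau$ be any invertible state, with eigenvalues
$t_i$. The equations
\[
\sum_j\frac1{\lambda_i+\lambda_j}=t_i\qquad(i=1,\dots,d)
\]
have a unique positive solution. Put
$\Delta_*=\prod_{i,j}\big[t_it_j(\lambda_i+\lambda_j)\big]^{-1}$. Then

(i) every strategy has $d\,\det M\le\Delta_*$,

(ii) some strategy has $d\,\det M\ge e^{-d}\Delta_*$, and

(iii) some ideal strategy has $d\,\det M\ge e^{-6d}\Delta_*$.
\end{theorem}

\head{b.) Minimizing $\Tr(M^{-1})$:}
Now put $w_i=\sqrt{t_i}$, so that $R=\sum_iw_i$. We have
\begin{equation}
K_{ij}(\mu)=\int_0^\infty w_ie^{-\pi\mu_iz^2/4}\;w_je^{-\pi\mu_jz^2/4}\,dz .
\label{gauss}
\end{equation}
For generalized measurements, use (S) to choose $\mu$ such that the
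completely positive matrix $W=K(\mu)+\diag(K_{11},\dots,K_{dd})$ has row
sums $t$. Then $(W^{-1})_{ii}\le1/K_{ii}$, so $L\le\Psi(K)$. Also
$2\mu\cdot t=\Psi(K)+\sum_i\kappa_{ii}$, and (\ref{dualdist}) gives
$L\le L_*+\sum_i\kappa_{ii}$. The row sums imply
$t_i\le\sqrt2\,w_iR/\sqrt{\mu_i}$, whence
$\kappa_{ii}=t_i\sqrt{2\mu_i}\le2w_iR$. By Lemma \ref{lem:lim},
\begin{equation}
L\le L_*+2R^2\le(1+2/d)\,L_* .
\end{equation}

For ideal measurements, a few large eigenvalues could cause large
fluctuations in Lemma \ref{lem:rand}. We therefore do not randomize
them. Fix $b>0$ and let $H=\{i:w_i>b\}$, so that $|H|\le R/b$. Put
$Z_i=a_i\zeta_i$, where
\[
\zeta_i=1\quad(i\in H),\qquad
\Prob(\zeta_i>z)=e^{-\pi z^2/4}\quad(i\notin H).
\]
All $\zeta_i$ have mean one. By (S), we can choose the $a_i>0$ such that
the matrix $X$ of (\ref{X}) has row sums $t$.
\bigskip

Condition (\ref{reg}) holds for $i\notin H$. After rescaling, $Z^2$ is a
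standard exponential variable $V$, and conditionally on $Z>z$ it is
distributed as $z^2+V$. The ratio $(z^2+V')/(z^2+V)$ lies between $1$
and $V'/V$. The symmetrization used after (\ref{reg}) then gives
\[
\E[Z\,|\,Z>z]\;\E[Z^{-1}\,|\,Z>z]\le\E V^{1/2}\;\E V^{-1/2}=\pi/2<2 .
\]

We first show that $\Psi(X)$ is close to $L_*$. Put $\mu_i=a_i^{-2}$ and
$K=K(\mu)$. By (\ref{gauss}), $X_{ij}=K_{ij}$ if $i,j\notin H$. Since
the minimum is concave, replacing a variable by its mean can only
increase (\ref{X}). So for all $i,j$,
\begin{equation}
K_{ij}\le X_{ij}\le w_iw_j\min(a_i,a_j).
\label{sand}
\end{equation}
Summing the upper bound over $j$ gives $t_i\le w_ia_iR$, that is,
\begin{equation}
w_i/a_i\le R .
\label{wa}
\end{equation}
Suppose $a_i\le a_j$, and put $r=a_i/a_j$ and $\bar\theta=\sqrt{1+r^2}$.
By (\ref{sand}), $\theta_{ij}=X_{ij}/K_{ij}$ lies in $[1,\bar\theta]$.
Moreover $\kappa_{ij}=w_iw_j\bar\theta/a_i$ and $\bar\theta-1\le r^2/2$.
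As $(\theta-1)^2/\theta$ increases for $\theta\ge1$,
\[
\kappa_{ij}\frac{(\theta_{ij}-1)^2}{\theta_{ij}}
\le\frac{w_iw_j\,r^4}{4a_i}\le\frac{w_iw_j}{4\max(a_i,a_j)}
\le\frac R4\min(w_i,w_j),
\]
where the last step uses (\ref{wa}). Only pairs with an index in $H$
contribute to the sum in (\ref{iddist}). With (\ref{dualdist}) we obtain
\begin{equation}
\Psi(X)\le L_*+\tfrac12|H|R^2 .
\label{PsiX}
\end{equation}

Now let $W$ be the matrix of the ideal strategy from Lemma
\ref{lem:rand}, and put $A=\sum_{i\ne j}t_it_j/W_{ij}$. By (\ref{sand}),
$t_it_j/X_{ij}^2\le\mu_i+\mu_j$. The row sums of $Y$ are $w_ia_i$. So
(\ref{key}), (\ref{wa}) and (\ref{PsiX}) yield
\begin{align}
A&\le\Psi(X)+2b\sum_{i,j}(\mu_i+\mu_j)Y_{ij}
=\Psi(X)+4b\sum_i\frac{w_i}{a_i}\nonumber\\
&\le L_*+\tfrac12|H|R^2+4bdR .
\label{A}
\end{align}
We consider two values of $b$, and use $L_*\ge dR^2$. The value
$b=R/\sqrt{8d}$ gives $A\le(1+2\sqrt{2/d})\,L_*$. The value
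$b=\|\tau\|^{1/2}$, with $\|\tau\|=\max_it_i$, makes $H$ empty. Since
$R\ge\|\tau\|^{-1/2}$, it gives $A\le(1+4\|\tau\|)\,L_*$. For the better
of the two,
\[
\sqrt A\le\big(1+\min\{\sqrt{2/d},\,2\|\tau\|\}\big)\sqrt{L_*}\,.
\]

Finally we measure a fraction $\epsilon=1/(1+\sqrt A)$ of the copies in
the eigenbasis. The matrix $W'=(1-\epsilon)W+\epsilon T$ satisfies
$(W'^{-1})_{ii}\le1/(\epsilon t_i)$, so by (\ref{DL})
\[
L\le\frac1\epsilon+\frac A{1-\epsilon}=(1+\sqrt A)^2 .
\]
From $R\ge\|\tau\|^{-1/2}\ge1$ and $\|\tau\|\ge1/d$ we get
$L_*^{-1/2}\le\min\{d^{-1/2},\|\tau\|\}$. Combining the last three
estimates with Lemma \ref{lem:lim}, we have proved:

\begin{theorem}\label{thm:dist}
Let $d\ge2$, and let $\tau$ be any invertible state, with eigenvalues
$t_i$. The equations
\[
\sum_j\sqrt{\frac{t_it_j}{\mu_i+\mu_j}}=t_i\qquad(i=1,\dots,d)
\]
have a unique positive solution. Put $L_*=2\sum_i\mu_it_i$, and let
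$L=\Tr(M^{-1})+\Tr(\tau^2)$. Then

(i) every strategy has $L\ge L_*$,

(ii) some strategy has $L\le(1+2/d)\,L_*$, and

(iii) some ideal strategy has $L\le(1+\delta)^2L_*$, where
\[
\delta=\min\Big\{\frac{1+\sqrt2}{\sqrt d}\,,\;3\|\tau\|\Big\}.
\]
\end{theorem}

\head{Comparing a.) and b.):}
The number of copies needed to reach a given volume is proportional to
$\Delta^{-1/(d^2-1)}$. Relative to the best of all single-copy
strategies, the two strategies of Theorem \ref{thm:vol} thus need at
most
\[
\exp\frac d{d^2-1}\qquad\text{and}\qquad\exp\frac{6d}{d^2-1}
\]
times as many copies. For the distance, the number of copies is
proportional to $L-\Tr(\tau^2)$. Since $\Tr(\tau^2)\le L_*/d$, the
corresponding factors are at most
\[
1+\frac2{d-1}\qquad\text{and}\qquad1+\frac d{d-1}\,(2\delta+\delta^2).
\]
The last one is $1+O(1/\sqrt d)$ for all states, and $1+O(1/d)$ if
$\|\tau\|=O(1/d)$.
\bigskip

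The theorems also constrain every best strategy. Reduction does not
change the operator $M$ of a best strategy, because both measures are
strictly monotone, $\ln\det M$ is strictly concave and $\Tr(M^{-1})$ is
strictly convex. So $M$ has the form (\ref{blocks}). By (\ref{relax})
and (\ref{idvol}), a best volume oriented strategy, whether among the
ideal ones or among all, satisfies
\[
\frac1{d^2}\sum_{i,j}(\theta_{ij}-1-\ln\theta_{ij})\le\frac6d,
\qquad\theta_{ij}=W_{ij}/C^*_{ij}.
\]
For large $d$, all but a vanishing fraction of the ratios $\theta_{ij}$
are therefore close to $1$. For the distance, (\ref{iddist}) gives in
the same way
$\sum_{i,j}\kappa_{ij}(\theta_{ij}-1)^2/\theta_{ij}\le L-L_*$, with
$\theta_{ij}=W_{ij}/K^*_{ij}$ and $\kappa$ taken at $\mu^*$.
\bigskip

The two ideal strategies are run in the same way. A small fraction of
the copies is measured in the eigenbasis. For each other copy one draws
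the numbers $\hat Z_i$ from (\ref{marks}), sorts the eigenvectors by
them, and cuts the list according to (\ref{pi}). One then measures in
the Fourier bases of the blocks, with random phases. As in \cite{EN,GM},
a preliminary estimate has to stand in for $\tau$ in practice. Our
statements concern the information $M$ at $\tau$, and we make no claim
about the size of this preliminary stage.

\section{Comparison with earlier strategies and bounds}

\head{Unbiased observables}
Strategy 1 of \cite{EN} uses a basis unbiased to the eigenbasis on a
fraction $\alpha\in(0,1)$ of the copies, and the eigenbasis on the rest.
After the phase average,
\[
W=(1-\alpha)T+\alpha\,tt^T,\qquad
W^{-1}=\frac{T^{-1}-\alpha\,\one\one^T}{1-\alpha}.
\]
By (\ref{DL}), $\Delta$ is proportional to
$(1-\alpha)^{d-1}\alpha^{d(d-1)}$, and
\[
L=\Tr(\tau^2)+\frac{1-\Tr(\tau^2)}{1-\alpha}+\frac{d(d-1)}\alpha .
\]
The best $\alpha$ for the volume is $d/(d+1)$. The best $\alpha$ for the
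distance makes $(1-\alpha)^2/\alpha^2$ equal to the mean of $t_kt_l$
over $k\ne l$.
\bigskip

Now move a little weight from the eigenbasis to the partition whose only
block with more than one element is $\{i,j\}$. By (\ref{block}), this
changes $W$ by $-\eta\,vv^T$, with $v=e_i-e_j$ and small $\eta>0$. At
$\eta=0$,
\[
\frac{\partial\ln\Delta}{\partial\eta}
=\frac1{t_it_j}\Big(\frac2\alpha-\frac{t_i+t_j}{1-\alpha}\Big),\qquad
\frac{\partial L}{\partial\eta}
=\frac2{(1-\alpha)^2}-\frac2{\alpha^2t_it_j}.
\]
Let $d\ge3$, let $\tau$ be non-tracial, and let $t_i,t_j$ be its two
smallest eigenvalues. Then $t_i+t_j<2/d$, and $t_it_j$ is below the mean
of the products $t_kt_l$. So at the respective best $\alpha$, both
measures strictly improve.
\bigskip

At the tracial state, (\ref{blocks}) and $G\one=d\,\one$ give
$\Tr M=d(d-1)$ for every reduced strategy. The choice $\alpha=d/(d+1)$
makes $M$ equal to $d/(d+1)$ times the identity, which is best for both
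measures at fixed trace. This answers the question of \cite{EN} for
every state:

\begin{lemma}
Let $d\ge3$. For either measure, the strategy based on unbiased
observables, with its best weights, is a best ideal strategy if and only
if $\tau$ is the tracial state.
\end{lemma}

At the tracial state $\Delta_*=1$ and $L_*=d^2$, while the optimal
values are
\[
\Delta=d\,\Big(\frac d{d+1}\Big)^{d^2-1}=e^{-d+O(\ln d)},\qquad L=d^2+d-1 .
\]
So the exponent in Theorem \ref{thm:vol}(ii) is sharp to leading order.
The error terms in Theorem \ref{thm:vol}(iii) and Theorem
\ref{thm:dist}(ii) have the right order in $d$.

\head{The Gill--Massar bound}
Gill and Massar \cite{GM} proved that every strategy satisfies
$\Tr(J^{-1}M)\le d-1$, where
$(\xi|J|\xi)=\sum_{i,j}2|\xi_{ij}|^2/(t_i+t_j)$. By the inequality of
the arithmetic and geometric means, this gives
\[
\Delta\le\Delta_{\rm GM}=(d+1)^{-(d^2-1)}\prod_{i,j}\frac2{t_i+t_j}.
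\]
Up to a factor $e^{O(d)}$, this is (\ref{dualvol}) with the special
choice $\lambda_i=d/(2t_i)$. That choice can be far from the best one.
Let $t_i$ be proportional to $q^i$, and insert
$\lambda_i=(2i-1)/(2t_i)$ into (\ref{dualvol}). Then
$2\lambda\cdot t=d^2$, and
\[
\limsup_{q\to0}\frac{\Delta_*}{\Delta_{\rm GM}}
\le(d+1)^{d^2-1}\prod_{j=1}^d(2j-1)^{-(2j-1)}
=\Big(\frac{\sqrt e}2+o(1)\Big)^{d^2}.
\]
For such states and large $d$, every strategy needs at least about
$2/\sqrt e\approx1.21$ times the number of copies that the Gill--Massar
bound allows. A separate multiplier for each eigenvalue is therefore
needed already at leading order.

\head{Remarks on what remains open}
We have not found the exact optimum at fixed $d\ge3$, and for small $d$
the constants in parts (iii) are weak. We do not know whether ideal
measurements reach the optimum of generalized ones exactly. Nor do we
know whether the error $O(1/\sqrt d)$ in Theorem \ref{thm:dist}(iii) can
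be lowered to $O(1/d)$ for all states.

\end{document}
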